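# TWO-WAY HIGHWAYS: OFF-POLICY VALUE ITERATION IN SQUARE-ROOT-OF-HORIZON BACKUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Highway Operator is unbiased for arbitrary behavioral policies, but its guaranteed rate is the discount factor $\gamma$. It can therefore need about $H=1/(1-\gamma)$ iterations unless the behavior acts optimally for long stretches. We show that coverage can replace optimality. Our operator sends credit both forward and backward along the episodes of one fixed behavioral policy, with no products of importance ratios. The resulting iteration keeps the rate $\gamma$ in the supremum norm. It also reaches normalized average value error $\varepsilon$, and an $\varepsilon$-optimal policy, in $O(\kappa\sqrt H\log H/\varepsilon)$ iterations, where $\kappa$ is the $L^2$ coverage coefficient of an optimal policy. The bound holds on countable state spaces with stochastic transitions. We prove that $\min\{H,\kappa\sqrt H/\varepsilon\}$ backups are also necessary, up to logarithms, for a class of schemes that includes Highway, Retrace and importance sampling updates.

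## 1 INTRODUCTION

Multi-step reinforcement learning (RL) aims to move credit across many time steps in one update. With off-policy data, uncorrected returns are biased, importance sampling (IS) has high variance, and truncated traces are short.

*Highway Reinforcement Learning* [HRL] removes the bias by maximizing over lookahead depths. Its main theorem states that the Highway Operator is a contraction with the optimal value function (VF) as its fixed point, and converges at rate $\gamma$ for any sequence of policy sets. This is also the rate of Value Iteration (VI). The faster rate $\gamma^N$ in [HRL, Theorem 5] requires behavior that is optimal for $N-1$ consecutive steps, which exploratory policies generally are not.

We determine how much a fixed behavioral policy can accelerate VI when it merely covers an optimal policy. The method has three properties: 1) it retains the R-linear rate of Highway iteration without any coverage assumption; 2) under coverage, it lowers the horizon dependence from $H$ to $\sqrt H\log H$, for both values and policies; 3) its dependence on horizon, coverage and accuracy is optimal up to logarithms.

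The acceleration concerns error averaged over the initial distribution, and applies when $\varepsilon$ is above roughly $\kappa/\sqrt H$. Our lower bound shows that both restrictions are necessary. Throughout, we count sequential backups rather than samples or arithmetic operations.

## 2 PRELIMINARIES

Consider a Markov Decision Process (MDP) with countable state space, finite action space, initial distribution $\mu_0$, rewards normalized to $[0,1]$, and $H=1/(1-\gamma)\ge2$. Let $r$ be the mean reward, and let $\mathcal B$ and $\mathcal B^\pi$ be the Bellman Optimality and Expectation Operators. We measure performance by
$$\operatorname{err}(V)=(1-\gamma)\,\mathbb E_{\mu_0}|V-V^*|,\qquad J(\pi)=(1-\gamma)\,\mathbb E_{\mu_0}V^\pi .$$

The Highway Operator is $\mathcal G^{\widehat\Pi}_{\mathcal N}V=\max_{\pi\in\widehat\Pi}\max_{n\in\mathcal N}(\mathcal B^\pi)^n\mathcal BV$, where $0\in\mathcal N$. It is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $V^*$ [HRL, Theorem 1 and Lemma 2]. Hence, for any policy sets $\widehat\Pi_k$, the iterates $Y_0=0$, $Y_k=\mathcal G^{\widehat\Pi_k}_{\mathcal N}Y_{k-1}$ satisfy
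$$0\le V^*-Y_k\le\gamma^kH.\tag{1}$$

**Episodes.** Fix a stationary Markov behavioral policy $b$. An episode starts from $\mu_0$, follows $b$, and stops after each step with probability $1-\gamma$. Its time steps are $0,\dots,T-1$. The formula
$$\widehat{\mathbb E}[\varphi]=(1-\gamma)\,\mathbb E\sum_{t<T}\varphi(\text{episode},t)$$
defines a probability law on episodes with a marked time $t$. Any function evaluated at a time outside the episode equals $0$.

Let $d$ and $\nu$ be the laws of $s_t$ and $(s_t,a_t)$. Unmarked norms, inner products and adjoints are those of $L^2(d)$ and $L^2(\nu)$. Define
$$\begin{aligned}
DV(s,a)&=\widehat{\mathbb E}[V(s_t)-V(s_{t+1})\mid s_t=s,a_t=a]=V(s)-\gamma\,\mathbb E_{s'}V(s'),\\
D^*w(s)&=\widehat{\mathbb E}[w(s_t,a_t)-w(s_{t-1},a_{t-1})\mid s_t=s],\\
\beta(s)&=\widehat{\mathbb E}[\mathbf 1\{t=0\}\mid s_t=s]=(1-\gamma)\mu_0(s)/d(s).
\end{aligned}$$

**Coverage.** Let $w^\pi$ be the density, with respect to $\nu$, of the normalized discounted state-action occupancy of a policy $\pi$. Set $\kappa(\pi)=\|w^\pi\|$, or $\infty$ if there is no density. Then $\kappa(\pi)^2$ is at most the usual concentrability coefficient $\sup w^\pi$. If $\kappa(\pi)<\infty$, telescoping along the episodes of $\pi$ gives
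$$D^*w^\pi=\beta,\qquad\langle w^\pi,r\rangle=J(\pi).\tag{2}$$

## 3 TWO-WAY HIGHWAY REINFORCEMENT LEARNING

The Highway Operator is unbiased because $V^*\ge\mathcal B^bV^*$. The same inequality forces $V^*$ to vary slowly, on average, along the episodes of any behavioral policy. We exploit this by spreading each correction along the episode, in both directions and at all scales.

Let $\ell=1+\lceil\log_2H\rceil$ and $\lambda_j=1/(1+2^{-j})$. The *two-way filter* is
$$\mathcal Ff(s)=\frac1{4\ell}\sum_{j=0}^{\ell-1}\sum_{n\ge0}\lambda_j^{n+1}\;\widehat{\mathbb E}\big[f(s_{t+n})+f(s_{t-n})\mid s_t=s\big].\tag{3}$$

Choose a parameter $\kappa\ge1$ and put $\tau=\ell\sqrt H/\kappa$. The *Two-Way Highway Operator* acts on a VF $X$ and a state-action weight $w$ by $\mathcal W(X,w)=(X',w')$, where
$$X'=X+\tau\,\mathcal F(D^*w-\beta),\qquad w'=\max\Big\{0,\;w+\frac{r-D(2X'-X)}{4\tau}\Big\}.\tag{4}$$

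Let $(X_k,w_k)=\mathcal W^k(0,0)$, and let $\bar X_k,\bar w_k$ be the averages of iterates $1,\dots,k$. The output $V_k(s)$ is $\bar X_k(s)$ clipped to the interval
$$[Y_k(s),\,Y_k(s)+\rho_k],\qquad\rho_k=\min\{\gamma^kH,\;H\|\mathcal BY_k-Y_k\|_\infty\}.\tag{5}$$
Where $d(s)=0$, set $V_k(s)=Y_k(s)$.

**Theorem 1** *(Properties of the Two-Way Highway Operator) For any $b$, any $\mathcal N\ni0$ and any sequence $(\widehat\Pi_k)$:*

*1) $\mathcal W$ is nonexpansive in a Hilbert norm equivalent to that of $L^2(d)\times L^2(\nu)$.*

*2) If an optimal policy $\pi^*$ has $\kappa(\pi^*)<\infty$, then $(V^*,w^{\pi^*})$ is a fixed point. Every fixed point $(X,w)$ then has $X=V^*$ on the support of $\mu_0$.*

*3) For all $k\ge1$, $\|V_k-V^*\|_\infty\le\min\{\gamma^kH,\;2H\|Y_k-V^*\|_\infty\}$. If an optimal policy has $\kappa(\pi^*)\le\kappa$, then also*
$$\operatorname{err}(V_k)\le\min\Big\{\gamma^k,\;\frac{18\,\kappa\,\ell\sqrt H}{k}\Big\}.\tag{6}$$

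Proofs are in Appendix A. By Point 3, $V_k$ inherits every R-linear rate of $Y_k$, including $\gamma^N$ when that applies. Table 1 compares the guarantees.

| Method | Condition on behavior | Iterations for $\operatorname{err}\le\varepsilon$, up to constants |
|---|---|---|
| VI; Highway [HRL, Theorem 1] | none | $H\log(1/\varepsilon)$ |
| Highway [HRL, Theorem 5] | optimal for $N-1$ steps | $(H/N)\log(1/\varepsilon)$ |
| **Two-Way Highway** (Theorem 1) | $\kappa(\pi^*)\le\kappa$ | $\min\{H\log(1/\varepsilon),\ \kappa\sqrt H\log H/\varepsilon\}$ |
| **Lower bound** (Theorem 4) | $\kappa(\pi^*)\le\kappa$ | $\min\{H,\ \kappa\sqrt H/\varepsilon\}/\log(2/\xi)$ |

Table 1: Iteration counts. Here $\xi$ is the relative precision of a backup.

## 4 ALGORITHMS

### 4.1 Two-Way Highway Value Iteration

One application of eq. (4) consists of three conditional averages over behavioral episodes: the residual $D^*w-\beta$, its filtered version, and a temporal-difference error. None uses the probabilities $b(a|s)$. The weight $w$ plays the role of a marginal occupancy ratio and is never multiplied across time steps.

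The filter can be shortened. If $N\le H$ is a power of two and $\ell=1+\log_2N$, the proofs of Theorems 1 and 2 apply with $H/\sqrt N$ in place of $\sqrt H$, including in $\tau$. In this sense, lookahead $N$ along covering behavior is worth about $\sqrt N$ Bellman backups.

### 4.2 Policy Extraction

Acting greedily on an approximate VF can lose a factor of $H$. We instead repair the weights with two backward highways:
$$f=D^*\bar w_k-\beta,\qquad g(s)=\widehat{\mathbb E}\Big[\sum_{i=0}^tf(s_i)\,\Big|\,s_t=s\Big],\qquad\Psi(s)=\widehat{\mathbb E}\Big[\max_{0\le i\le t}g_+(s_i)\,\Big|\,s_t=s\Big],$$
where $g_+=\max\{g,0\}$. Define
$$\widehat w(s,a)=\bar w_k(s,a)+\Psi(s)-g(s),\qquad\widehat\pi_k(a|s)\propto b(a|s)\,\widehat w(s,a).\tag{7}$$
Since $\Psi\ge g$, we have $\widehat w\ge\bar w_k\ge0$. The policy is arbitrary where eq. (7) does not define it.

**Theorem 2** *(Policy Guarantee) For every policy $\pi$ with $\kappa(\pi)\le\kappa$,*
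$$J(\widehat\pi_k)\ge J(\pi)-\frac{150\,\kappa\,\ell\sqrt H}{k}.$$

This theorem does not require an optimal policy to be covered.

## 5 THEORETICAL ANALYSIS

We first check that a sharper analysis of the Highway Operator could not give eq. (6).

**Theorem 3** *(Comparison to the Highway Operator) For every $H$ there is an MDP with uniform $b$ and $\kappa(\pi^*)=\sqrt2$ in which, for $\widehat\Pi_k=\{b\}$ and any $\mathcal N$, $\operatorname{err}(Y_k)\ge\gamma^k/2$ for all $k$.*

On this MDP, Highway iteration needs $\Omega(H)$ steps to reach error $1/4$, while ours needs $O(\sqrt H\log H)$.

We next compare with a general class of methods.

**Definition** *(Backup scheme with precision $\xi$)* Each state holds a memory of unrestricted size, initially $b(\cdot|s)$. A round has three stages.

1. The scheme chooses any collection of conditionally square-integrable functions $\varphi$ of the marked episode. They see all actions and rewards, and see states only through their memories.
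2. Each state $s$ receives $\widehat{\mathbb E}[\varphi\mid s_t=s]$ and $\widehat{\mathbb E}[\varphi\mid s_t=s,a_t=a]$. Each answer may be off by $\xi$ times the corresponding conditional root mean square of $\varphi$.
3. All states update their memories by a common rule.

Finally, a common rule maps each memory to a value or an action distribution. The functions and rules may depend on the entire MDP and on all earlier answers.

The tolerance is the usual bound on the standard error of an average of $\xi^{-2}$ samples. The class contains VI, Highway iteration along $b$, Retrace, Q($\lambda$), untruncated IS, and eqs. (4) and (7), each with $O(1)$ rounds per iteration.

**Theorem 4** *(Optimal Number of Backups) There are absolute constants $c,C>0$ such that, for integer $H\ge8$, $\kappa\ge5$ and $0<\varepsilon\le1/2400$:*

*1) If $\xi\le(\varepsilon/(\kappa H))^C$, a backup scheme attains $\operatorname{err}\le\varepsilon$ and $J(\pi^*)-J(\widehat\pi)\le\varepsilon$ on every instance with $\kappa(\pi^*)\le\kappa$, within $C\min\{H\log(H/\varepsilon),\ \kappa\sqrt H\log H/\varepsilon\}$ rounds.*

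*2) There is a finite three-action instance with $\kappa(\pi^*)\le\kappa$ on which, for any $\xi\in(0,1]$, every backup scheme that guarantees either conclusion needs at least*
$$c\,\frac{\min\{H,\ \kappa\sqrt H/\varepsilon\}}{\log(2/\xi)}\quad\text{rounds.}$$

With $\kappa=5$ and $\varepsilon$ small, the same construction forces supremum-norm error at least $H/16$ for $\Omega(H/\log(2/\xi))$ rounds. The average in eq. (6) therefore cannot be replaced by a supremum.

## 6 RELATED WORK

The closest work is [HRL]. Its depth-maximizing updates are related to optimality tightening (He et al., 2017). The recent rollout bound of Yang et al. (2026) also pays for the suboptimality of the logged path. The control guarantee of Retrace has rate $\gamma$ (Munos et al., 2016). That of Q($\lambda$) requires $\lambda<(1-\gamma)/(2\gamma)$ (Harutyunyan et al., 2016), and Peng's Q($\lambda$) is biased under fixed behavior (Kozuno et al., 2021). DoMo-VI accelerates by solving a multi-step policy optimization problem in each iteration (Tang et al., 2023). Goyal & Grand-Clément (2019) and Lee & Ryu (2023) give lower bounds for one-step methods. We know of no earlier $o(H)$ bound for backups along a fixed behavioral policy under coverage alone.

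Several of our tools are borrowed. Eq. (4) is a preconditioned primal-dual step (Chambolle & Pock, 2011) on the linear program of the MDP. Lemma 3 is its standard proximal analysis (He & Yuan, 2012). Occupancy ratios as dual variables and single-policy coverage are established in offline RL (Nachum et al., 2019; Zhan et al., 2022). The backward half of the filter is a mixture of expected eligibility traces (van Hasselt et al., 2021).

Laplacian preconditioning of first-order methods appears in Lee et al. (2013) and Jacobs et al. (2019), and summation over scales in Bramble et al. (1990). Lemma 1 is a resolvent estimate in the style of Kipnis & Varadhan (1986). The hitting estimate in Appendix A.3 adapts a classical capacity argument. The lower bound combines statistical-query tolerances (Kearns, 1998) with the diffusive speed of random walks.

Our contributions are the filter with its estimate for superharmonic functions (Lemma 2), which needs no reversibility, the policy repair, and the matching bounds.

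## 7 CONCLUSIONS

A fixed covering policy reduces the number of sequential backups from about $H$ to about $\min\{H,\kappa\sqrt H/\varepsilon\}$, and no backup scheme does substantially better. Our analysis uses a single Markov behavioral policy and tabular conditional expectations. Function approximation and sharp sample bounds remain open.

## A THEOREM PROOFS

### A.1 Properties of the filter

Let $Kf(s)=\widehat{\mathbb E}[f(s_{t+1})\mid s_t=s]$, which is $\gamma$ times the transition operator of $b$. Put $L=I-K$. Shifting the marked time gives, for $n\ge0$,
$$\widehat{\mathbb E}f(s_{t+n})^2\le\|f\|^2,\qquad\widehat{\mathbb E}f(s_{t-n})^2=\gamma^n\|f\|^2.\tag{8}$$
The same relations hold for state-action functions. Shifting also shows that $K^{*n}f(s)=\widehat{\mathbb E}[f(s_{t-n})\mid s_t=s]$, that $\|K\|\le\sqrt\gamma$, and that $K$ does not increase the $L^1(d)$ norm. Telescoping gives $\langle1,Lf\rangle=\mathbb E_{\mu_0}f/H$. By Jensen's inequality and eq. (8),
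$$\|Df\|^2\le\widehat{\mathbb E}\big(f(s_t)-f(s_{t+1})\big)^2\le2\langle f,Lf\rangle.\tag{9}$$

Put $\delta_j=2^{-j}$, $R_j=(\delta_j+L)^{-1}=\sum_{n\ge0}\lambda_j^{n+1}K^n$ and $q_j(f)=\langle f,R_jf\rangle$. Then
$$\mathcal F=\frac1{4\ell}\sum_j(R_j+R_j^*),\qquad\langle f,\mathcal Ff\rangle=\frac1{2\ell}\sum_jq_j(f).$$
Substituting $f=(\delta_j+L^*)R_j^*f$ and using eq. (9) gives
$$q_j(f)\ge\delta_j\|R_j^*f\|^2.\tag{10}$$
Since $\|1+L\|\le3$, we get $q_0(f)\ge\|f\|^2/9$. Also $\|R_j\|\le2^j$. The spectrum of $\mathcal F$ therefore lies in $[1/(18\ell),2H]$. Define the mutually dual norms
$$\|f\|_-^2=\langle f,\mathcal Ff\rangle,\qquad\|V\|_+^2=\langle V,\mathcal F^{-1}V\rangle.$$

**Lemma 1** *For all $V\in L^2(d)$, $\|DV\|\le\|V\|_+$.*

*Proof:* Take $u\in L^2(\nu)$, and put $f=D^*u$ and $y=R_jf$. By eq. (9), $q_j(f)=\langle(\delta_j+L)y,y\rangle\ge\|Dy\|^2/2$. Hence
$$q_j(f)=\langle u,Dy\rangle\le\|u\|\sqrt{2q_j(f)},$$
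so $q_j(f)\le2\|u\|^2$. Summing over $j$ gives $\|D^*u\|_-\le\|u\|$, and duality gives the claim. □

**Lemma 2** *Suppose $0\le v\le1$ and $Lv\ge0$. Let $\alpha=\max\{\mathbb E_{\mu_0}v,\mathbb E_dv\}$. Then $\|v\|_+^2\le8\ell^2\alpha/H$.*

*Proof:* Let $h=Lv$. Then $0\le h\le1$ and $\langle1,h\rangle\le\alpha/H$. The function $R_jh=v-\delta_jR_jv$ also lies in $[0,1]$, and its mean is at most $\alpha/(H\delta_j)$. Consequently
$$\|h\|^2\le\frac\alpha H,\qquad\|R_jh\|^2\le\frac{\alpha}{H\delta_j},\qquad\delta_{\ell-1}\|v\|^2\le\frac\alpha H.$$
The resolvent identity $R_j-R_{j-1}=\delta_jR_jR_{j-1}$ yields
$$v=R_0h+\sum_{j=1}^{\ell-1}R_j(\delta_jR_{j-1}h)+R_{\ell-1}(\delta_{\ell-1}v).$$
Each term has the form $R_jy$ with $\|y\|^2\le\delta_j\alpha/H$. By eq. (10), $|\langle f,R_jy\rangle|\le\sqrt{q_j(f)\alpha/H}$. Each index $j$ occurs at most twice, so Cauchy–Schwarz gives
$$|\langle f,v\rangle|\le2\sqrt{\alpha/H}\sum_j\sqrt{q_j(f)}\le\ell\sqrt{8\alpha/H}\,\|f\|_-.\qquad\square$$

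Since $V^*\ge\mathcal B^bV^*\ge KV^*$, Lemma 2 applies to $V^*/H$ and gives
$$\|V^*\|_+^2\le8\ell^2H.\tag{11}$$

### A.2 Proof of Theorem 1

For $z=(V,w)$ define
$$\mathcal L(V,w)=\langle\beta,V\rangle+\langle w,r-DV\rangle,\qquad\Omega=\begin{pmatrix}\mathcal F^{-1}/\tau&D^*\\D&4\tau I\end{pmatrix}.$$
By Lemma 1, $\|z\|_\Omega^2=\langle z,\Omega z\rangle$ lies between $1/2$ and $3/2$ times $\|V\|_+^2/\tau+4\tau\|w\|^2$.

**Lemma 3** *$\mathcal W$ is nonexpansive in $\|\cdot\|_\Omega$. From any starting point $z_0$, the averaged iterates satisfy, for all $z=(V,w)$ with $w\ge0$,*
$$\mathcal L(\bar X_k,w)-\mathcal L(V,\bar w_k)\le\|z_0-z\|_\Omega^2/(2k).$$

*Proof:* Let $\Phi(V,w)=(\beta-D^*w,\ DV-r)$. The second update in eq. (4) is a projection onto $\{w\ge0\}$. Together with the first update, it gives
$$\langle\Omega(z_{i+1}-z_i)+\Phi(z_{i+1}),\ z-z_{i+1}\rangle\ge0.\tag{12}$$
Apply this to two inputs $y,y'$, testing each against the other's image, and add. The linear part of $\Phi$ is skew-adjoint, so
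$$\|\mathcal Wy-\mathcal Wy'\|_\Omega^2\le\langle y-y',\Omega(\mathcal Wy-\mathcal Wy')\rangle.$$
This proves nonexpansiveness.

Next, $\langle\Phi(z_{i+1}),z_{i+1}-z\rangle=\mathcal L(X_{i+1},w)-\mathcal L(V,w_{i+1})$. By eq. (12), this is at most $\frac12\|z_i-z\|_\Omega^2-\frac12\|z_{i+1}-z\|_\Omega^2$. Sum over $i$ and use that $\mathcal L$ is affine in each argument. □

Lemma 3 proves Point 1. For $z_0=0$ it gives
$$\mathcal L(\bar X_k,w)-\mathcal L(V,\bar w_k)\le\frac3{4k}\Big(\frac{\|V\|_+^2}\tau+4\tau\|w\|^2\Big).\tag{13}$$

Suppose $\kappa(\pi^*)<\infty$, and let $E=\{\bar X_k<V^*\}$. Let $w_E$ be the occupancy density of $\pi^*$ started from the unnormalized restriction of $\mu_0$ to $E$. Then $0\le w_E\le w^{\pi^*}$. As in eq. (2),
$$\langle w_E,r-D\bar X_k\rangle=\langle\beta,(V^*-\bar X_k)_+\rangle.$$
Since $DV^*\ge r$, we also have $\mathcal L(V^*,\bar w_k)\le\langle\beta,V^*\rangle$. Therefore
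$$\mathcal L(\bar X_k,2w_E)-\mathcal L(V^*,\bar w_k)\ge\langle\beta,|\bar X_k-V^*|\rangle=\operatorname{err}(\bar X_k).\tag{14}$$

*Point 2.* By eq. (2), $D^*w^{\pi^*}=\beta$. The function $r-DV^*$ is nonpositive and vanishes wherever $w^{\pi^*}>0$. Thus $(V^*,w^{\pi^*})$ is fixed. Starting Lemma 3 at any fixed point $(X,w)$ and letting $k\to\infty$ in eq. (14) gives $\operatorname{err}(X)=0$.

*Point 3.* The contraction property of $\mathcal B$ gives
$$\|V^*-Y_k\|_\infty\le H\|\mathcal BY_k-Y_k\|_\infty\le2H\|V^*-Y_k\|_\infty.$$
With eq. (1), this shows that the interval (5) contains $V^*(s)$. The supremum-norm bound follows, and clipping does not increase the error at any state. Finally, eqs. (11), (13) and (14) give
$$\operatorname{err}(\bar X_k)\le\frac3{4k}\Big(\frac{8\ell^2H}\tau+16\tau\kappa^2\Big)=\frac{18\kappa\ell\sqrt H}k.\qquad\square$$

### A.3 Proof of Theorem 2

**Cost of the repair.** We have $g=\sum_nK^{*n}f\in L^2(d)$, so $L^*g=f$. Let $u_t=\max_{0\le i\le t}g_+(s_i)$ and $u_{-1}=0$. By eq. (8), $\widehat{\mathbb E}u_t^2\le H\|g\|^2$, so $\Psi\in L^2(d)$.

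For any test function $y$, the Markov property gives
$$\widehat{\mathbb E}[u_{t-1}y(s_t)]=\widehat{\mathbb E}[u_ty(s_{t+1})]=\langle\Psi,Ky\rangle.$$
Hence
$$L^*\Psi(s)=\widehat{\mathbb E}[u_t-u_{t-1}\mid s_t=s]\ge0,\qquad\langle1,L^*\Psi\rangle=\mathbb Eu_{T-1}/H.$$
On functions of the state alone, $D^*$ equals $L^*$. Thus $D^*\widehat w=\beta+L^*\Psi$, and for every $0\le V\le H$,
$$\mathcal L(V,\widehat w)=\langle\widehat w,r\rangle-\langle L^*\Psi,V\rangle\ge\langle\bar w_k,r\rangle-\mathbb Eu_{T-1}.\tag{15}$$
The Bellman equation of $\widehat\pi_k$ gives $\langle\widehat w,r-DV^{\widehat\pi_k}\rangle=0$, so
$$J(\widehat\pi_k)=\mathcal L(V^{\widehat\pi_k},\widehat w).\tag{16}$$

**A maximal inequality.** Fix $x>0$. Let $v(s)$ be the probability that an episode started at $s$ visits $A=\{g>x\}$, and put $p=\mathbb E_{\mu_0}v=\Pr(u_{T-1}>x)$. The function $Lv$ is nonnegative and vanishes outside $A$. Therefore
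$$\langle f,v\rangle=\langle g,Lv\rangle\ge xp/H.$$
Since $\mathbb ET^2\le2H^2$, we have $\mathbb E_dv\le H^{-1}\mathbb E[T\,\mathbf 1\{A\text{ is visited}\}]\le\sqrt{2p}$. Also $p\le\sqrt{2p}$. Lemma 2 now gives
$$p^{3/4}\le B/x,\qquad B=2^{7/4}\ell\sqrt H\,\|f\|_-.$$
Integrating $\min\{1,(B/x)^{4/3}\}$ over $x>0$ yields
$$\mathbb Eu_{T-1}\le4B\le14\ell\sqrt H\,\|f\|_-.\tag{17}$$

**Conclusion.** By eq. (2), $\mathcal L(\bar X_k,w^\pi)=J(\pi)$. Moreover, $\mathcal L(V,\bar w_k)=\langle\bar w_k,r\rangle-\langle f,V\rangle$. Maximizing the left side of eq. (13) over $\|V\|_+\le14\ell\sqrt H$ gives
$$J(\pi)-\langle\bar w_k,r\rangle+14\ell\sqrt H\,\|f\|_-\le\frac3{4k}(196+4)\kappa\ell\sqrt H.$$
By eqs. (15)–(17), the left side is at least $J(\pi)-J(\widehat\pi_k)$. □

### A.4 Proof of Theorem 3

Take one state and two actions with rewards $1$ and $0$. Then $V^*=H$ and $\kappa(\pi^*)=\sqrt2$. For every $n$,
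$$(\mathcal B^b)^ny=\gamma^ny+(1-\gamma^n)H/2\le\max\{y,H/2\}.$$
Induction gives $Y_k\le\mathcal B^k(H/2)=H-\gamma^kH/2$. □

### A.5 Proof of Theorem 4, upper bound

Take $k=\lceil300\kappa\ell\sqrt H/\varepsilon\rceil$ and output $\bar X_k$ and $\widehat\pi_k$. With exact answers, both errors are at most $\varepsilon/2$. It remains to control inexact answers. Call a quantity *moderate* if it is at most $(\kappa H/\varepsilon)^{O(1)}$.

The norms $\|\cdot\|_\Omega$ and $\|\cdot\|$ are equivalent within a moderate factor. The coefficients in eq. (3) sum to at most $2H$. By eq. (8), each function queried at $z$ thus has root mean square at most a moderate multiple of $1+\|z\|_\Omega$. The $L^2$ error of its answers is at most $\xi$ times that root mean square. An inexact step therefore differs from $\mathcal Wz$ by at most $\xi Q(1+\|z\|_\Omega)$ in $\|\cdot\|_\Omega$, with $Q$ moderate.

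Nonexpansiveness bounds the exact iterates by $\|z_i\|_\Omega\le i\|z_1\|_\Omega$, which is moderate. The distances $e_i$ between exact and inexact iterates satisfy
$$e_{i+1}\le(1+\xi Q)e_i+\xi Q(1+\|z_i\|_\Omega).$$
If $\xi Qk\le1$, every $e_i$ with $i\le k$ is at most a moderate multiple of $\xi$. So is the change in $\operatorname{err}(\bar X_k)$, because $0\le\beta\le1$.

By eq. (8), the sum and maximum in Section 4.2 are Lipschitz in $L^2$ with constants at most $2H$. Hence $\widehat w$ also changes by a moderate multiple of $\xi$. Replace the computed weight by its positive part, which does not increase this change. Eq. (16) holds for every nonnegative weight and its induced policy. For $0\le V\le H$, $\mathcal L(V,\cdot)$ is $(1+H)$-Lipschitz, so eq. (15) survives with an additional moderate multiple of $\xi$. A sufficiently large $C$ makes both additional errors at most $\varepsilon/2$.

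For the other term of the minimum, run VI over the actions that $b$ takes, clipping to $[0,H]$. Because $\pi^*$ is covered, this restricted MDP has value $V^*$ on the support of $\mu_0$. Each backup has error $O(\xi H)$. After $k$ rounds, the value error is $O(\gamma^kH+\xi H^2)$, and the greedy policy loses at most $O(H)$ times this. Thus $O(H\log(H/\varepsilon))$ rounds suffice. □

### A.6 Proof of Theorem 4, lower bound

Set $p=1200\varepsilon\le\frac12$ and $q=\min\{\frac12,\ \kappa^2/(96p^2H)\}$. Then $q\ge1/H$.

**Instance.** There are two cycles $\{(i,\pm):i\in\mathbb Z_H\}$, an entrance, an absorbing goal and an absorbing sink. The reward is $1$ at the goal and $0$ elsewhere. The actions are *left*, *right* and *quit*. At every state, $b$ takes them with probabilities $\frac{1-q}2,\frac{1-q}2,q$.

- On a cycle, *left* and *right* move one position.
- On a cycle, *quit* leads to the goal with probability $\frac14$ and otherwise to the sink. The exception is $(0,+)$, where it always leads to the goal.
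- At the entrance, *quit* leads to the goal, and the other actions lead to a uniformly random cycle state.

The distribution $\mu_0$ spreads mass $p$ uniformly over the cycle states and gives $(1-p)/3$ to each of the other three states.

Let $|i|$ be the cyclic distance to $0$. An optimal policy walks to $0$ and quits on the $+$ cycle. It quits at once on the $-$ cycle and at the entrance, and follows $b$ at the absorbing states. Since $\gamma^{H/2}\ge\frac12$,
$$V^*(i,+)=\gamma^{|i|+1}H\ge\gamma H/2,\qquad V^*(i,-)=\gamma H/4.\tag{18}$$

**Coverage.** By symmetry, $d$ is constant on the $2H$ cycle states. An episode reaches the cycles with probability at least $1/12$. Its mean stay is $1/(1-\gamma(1-q))\ge1/(2q)$. Hence $d(i,\pm)\ge1/(48H^2q)$.

The occupancy of $\pi^*$ is at most $p/(2H)$ at each $+$ state and equals $p/(2H^2)$ at each $-$ state. The contributions to $\kappa(\pi^*)^2$ are bounded as follows.

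| State-action pairs | Contribution at most |
|---|---|
| moves on the $+$ cycle | $48p^2Hq\le\kappa^2/2$ |
| *quit* at $(0,+)$ | $12p^2\le3$ |
| *quit* on the $-$ cycle | $12p^2/H\le1$ |
| *quit* at the entrance | $1/(3Hq)\le1$ |
| absorbing states | $6$ |

The total is at most $\kappa^2/2+11\le\kappa^2$.

**Indistinguishability.** Let $m=\lceil\log(4/\xi^2)/\sqrt{2q}\rceil$. We claim there are valid answers for which, after $k$ rounds, $(i,+)$ and $(i,-)$ have equal memories whenever $|i|>km$. This holds for $k=0$. Assume it holds for $k$, and take $|i|>(k+1)m$.

Condition on $s_t=(i,\pm)$. Because $d$ is constant on the cycles, the stay on the cycle is a simple random walk in each time direction, with survival probability $\gamma(1-q)\le e^{-q}$ per step. The way the stay begins has the same law on both cycles. So does the way it ends, except at position $0$. We can therefore couple the two marked episodes to show identical memories, actions and rewards unless the walk reaches a position with $|i'|\le km$.

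Let $S_n$ be the displacement in one time direction and put $u=\sqrt{2q}$. Since $e^{-q}\cosh u\le1$, both processes $e^{\pm uS_n}\mathbf 1\{\text{alive}\}$ are supermartingales. The coupling thus fails with probability at most $4e^{-um}\le\xi^2$. This bound also holds given $a_t$, since a displacement of at least $m$ is still needed after that step.

By Cauchy–Schwarz, the two conditional means of any $\varphi$ differ by at most $\xi$ times the sum of their root mean squares. The two tolerance intervals intersect, so both states can receive the same answer. This proves the claim.

**Value error.** Suppose $km\le H/4$. At least $H/4$ indices have $|i|>H/4$. For each, the two outputs agree, while by eq. (18) the optimal values differ by at least $H/8$. Hence $\operatorname{err}\ge p/64>\varepsilon$, and the supremum-norm error is at least $H/16$.

**Policy error.** The output policy agrees on the two cycles throughout the zone $|i|>H/4$. Start at an index with $|i|>3H/8$; there are at least $H/8$ of these. Let $\theta$ be the common probability of leaving the zone before quitting. Leaving takes at least $H/8$ steps.

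The loss at $(i,-)$ is therefore at least $\theta(1-\gamma^{H/8})\gamma H/4$. At $(i,+)$, staying in the zone earns at most $\gamma H/4$ in expectation, and no action sequence earns more than $V^*(i,+)$ in expectation. The loss there is at least $(1-\theta)\gamma H/4$. The two losses sum to at least $(1-e^{-1/8})H/8\ge H/70$, so
$$J(\pi^*)-J(\widehat\pi)\ge\frac1H\cdot\frac H8\cdot\frac p{2H}\cdot\frac H{70}=\frac p{1120}>\varepsilon.$$

Either guarantee thus requires $k>H/(4m)$. Finally, $m\le2\log(4/\xi^2)/\sqrt{2q}$ and $H\sqrt{2q}=\min\{H,\ \kappa\sqrt H/(\sqrt{48}\,p)\}$, which gives the stated bound. □
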